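# A Sharp ln(1 + 2 SNR) Law for the Beamspace Support of Linear Lens Antenna Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beamspace channel estimation and beam selection keep a few beams per path, a number usually justified by the leakage of one isolated path. We study how many beams are needed when $L$ paths arrive from arbitrary directions at an ideal narrowband linear lens array. Call a set of beams $\varepsilon$-sufficient if discarding all other beams enlarges the error covariance of the path gains by a factor of at most $1/(1-\varepsilon)$. For every array size and all known directions, we construct such a set with at most $\frac{2}{\pi^2\varepsilon}\sum_l\ln(1+2\gamma_l)$ beams, plus a term of lower order in $1/\varepsilon$, where $\gamma_l$ is the SNR of path $l$. We then construct channels on sufficiently large arrays that attain this count, including its constant, when the SNRs stay in a fixed range, $L\to\infty$ and $\varepsilon\to0$. In the same limit, we find the worst-case number of beams needed to hold a fraction $1-\varepsilon$ of the power when the paths cancel by at most a fixed factor. Finally, we show that the growth with SNR stops at $(1+o(1))\,2L(L+1)/(\pi^2\varepsilon)$ beams as $\varepsilon\to0$.

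**Index Terms.** Massive MIMO, lens antenna array, beamspace channel estimation, beam selection, power leakage.

## I. Introduction

A lens antenna array maps each direction of arrival to a small group of beams [2]. A millimeter-wave base station can therefore discard most beams and save radio-frequency chains [3], [4]. Gao, Dai, Han, I and Wang [1] used this structure in their support detection (SD) estimator, which keeps $V$ beams for each path. Their Lemma 2 gives the worst-case power that $V$ beams capture from one path. For large arrays and large $V$, the missed fraction is about $4/(\pi^2V)$.

The step from one path to several rests on asymptotic orthogonality [1, Lemma 1], which does not cover paths a bounded number of beams apart. Later work has proposed hardware that collects leaked power [5] and has refined the single-path capture bound [6], [7]. Interference from suitably separated paths is treated in [6], and the effect of off-grid directions on sparse recovery in [8]. As noted in [9], the usual approximation of $L$ tones by $O(L/\varepsilon)$ Fourier coefficients requires separated frequencies. Without separation, bounds are known on the growth of exponential sums [10]–[12], notably Erdélyi's inequality $|f(0)|\le\frac{\pi L}{2}\|f\|_{L^2[0,1]}$ for sums of $L$ tones. These bounds do not involve the signal-to-noise ratio (SNR). To our knowledge, the dependence of the worst-case number of beams on the SNR has not been determined, even up to constants.

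This paper determines that dependence for the ideal lens model of [1]. Its contributions are the following.

1) We give a beam selection rule that uses only the path directions and SNRs. Up to lower-order terms in $1/\varepsilon$, it keeps at most $\frac{2}{\pi^2\varepsilon}\sum_l\ln(1+2\gamma_l)$ beams, with no separation assumption (Theorem 1). In the multiuser uplink, every user then loses at most $-\ln(1-\varepsilon)$ nats under linear minimum mean square error (MMSE) detection.

2) We prove that this count is asymptotically optimal in the worst case over directions and array sizes, for many paths with SNRs in a fixed range (Theorem 2). This also gives the asymptotically exact multipath form of [1, Lemma 2] under bounded cancellation (Corollary 1). The latter limits every estimator with a beam-sparse output.

3) For a common SNR $\gamma\ge1$ and small $\varepsilon$, we show that the worst-case count has order $L\min\{L,\ln(1+2\gamma)\}/\varepsilon$ for every $L$. We also find its leading constant at infinite SNR (Theorem 3).

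The main new tool is an inequality for the channel at the two ends of the array (Lemma 2). The classical tools are credited where they are used.

Section II describes the model. Section III presents the selection rule and the matching lower bounds. Section IV evaluates the formulas, and Section V concludes.

*Notation*: Boldface letters denote vectors and matrices, $j=\sqrt{-1}$, and $\preceq$ is the semidefinite order. A subscript $\mathcal B$ keeps the rows in the set $\mathcal B$, whose complement is $\mathcal B^c$. We write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. The constants $c$, $C$ and those in $O(\cdot)$ are absolute unless stated otherwise.

## II. System Model

### A. Lens antenna array

As in [1], the array has $N$ antennas. Its steering vector $\mathbf a(\psi)$ has entries $N^{-1/2}e^{-j2\pi\psi m}$, where $m=-\frac{N-1}2,\dots,\frac{N-1}2$. The lens is a discrete Fourier transform with beam directions $\bar\psi_n=\frac1N(n-\frac{N+1}2)$. Paths with directions $\psi_1,\dots,\psi_L$ and gains $\boldsymbol\beta\in\mathbb C^L$ produce the beamspace channel

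$$\tilde{\mathbf h}=\mathbf A\boldsymbol\beta,\qquad A_{nl}=\mathbf a(\bar\psi_n)^H\mathbf a(\psi_l)=\frac{\sin N\pi(\bar\psi_n-\psi_l)}{N\sin\pi(\bar\psi_n-\psi_l)}.\tag{1}$$

The noise is white Gaussian with unit variance. Path $l$ has SNR $\gamma_l\in(0,\infty]$, including the array gain, and $\boldsymbol\Sigma=\operatorname{diag}(\gamma_l)$.

### B. Sufficient supports

For $0<\varepsilon<1$, we call a set $\mathcal B$ of beams *$\varepsilon$-sufficient* if

$$\|\mathbf A_{\mathcal B^c}\boldsymbol\beta\|^2\le\varepsilon\|\boldsymbol\beta\|_*^2\ \text{ for all }\boldsymbol\beta,\qquad \|\boldsymbol\beta\|_*^2:=\|\mathbf A\boldsymbol\beta\|^2+\sum_l\frac{|\beta_l|^2}{\gamma_l}.\tag{2}$$

At infinite SNR, this says that $\mathcal B$ holds a fraction $1-\varepsilon$ of the power for all gains. At finite SNR, it has two operational meanings.

**Lemma 1.** *For finite SNRs, (2) is equivalent to each of the following.*

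*(a) For $\boldsymbol\beta\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$, the MMSE error covariances $\mathbf C_{\mathcal B}$ from the beams in $\mathcal B$ and $\mathbf C$ from all beams satisfy $\mathbf C_{\mathcal B}\preceq(1-\varepsilon)^{-1}\mathbf C$.*

*(b) In every uplink $\mathbf y=\mathbf{AGs}+\mathbf n$ with independent unit-power symbols and $\mathbf{GG}^H\preceq\boldsymbol\Sigma$, keeping only $\mathcal B$ lowers each user's linear MMSE rate by at most $-\ln(1-\varepsilon)$ nats.*

*Proof:* We have $\mathbf C_{\mathcal B}^{-1}=\boldsymbol\Sigma^{-1}+\mathbf A_{\mathcal B}^H\mathbf A_{\mathcal B}$. Thus (2) reads $\mathbf C_{\mathcal B}^{-1}\succeq(1-\varepsilon)\mathbf C^{-1}$, which is (a).

The rate of user $k$ is $-\ln[\mathbf E_{\mathcal B}]_{kk}$, where $\mathbf E_{\mathcal B}=(\mathbf I+\mathbf G^H\mathbf A_{\mathcal B}^H\mathbf A_{\mathcal B}\mathbf G)^{-1}$. Since $\mathbf G^H\boldsymbol\Sigma^{-1}\mathbf G\preceq\mathbf I$, (2) gives $\mathbf E_{\mathcal B}^{-1}\succeq(1-\varepsilon)\mathbf E^{-1}$, and (b) follows. Conversely, take $\mathbf G=\boldsymbol\Sigma^{1/2}\mathbf O$ with $\mathbf O$ unitary. Then $\mathbf E_{\mathcal B}=\mathbf O^H\boldsymbol\Sigma^{-1/2}\mathbf C_{\mathcal B}\boldsymbol\Sigma^{-1/2}\mathbf O$. The first column of $\mathbf O$ is an arbitrary unit vector, so (b) implies (a). ∎

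The multiuser channel of [1] is covered by (b). There, $L$ counts the paths of all users, and path $i$ of user $k$ is assigned $\gamma=N|\beta_k^{(i)}|^2/\sigma_{\rm UL}^2$.

Let $S^*=S^*(\gamma_1,\dots,\gamma_L;\varepsilon)$ be the least integer such that, for every $N$ and all directions, some $\varepsilon$-sufficient set has at most $S^*$ beams. Define

$$P=\min\Big\{\sum_{l=1}^L\ln(1+2\gamma_l),\ L(L+1)\Big\}.\tag{3}$$

## III. The Size of the Beamspace Support

In this section, we first bound the channel at the ends of the array. We then give the selection rule and analyze it. After that, we construct channels that match the resulting bound. Finally, we treat arbitrarily high SNR.

### A. The channel at the ends of the array

Put $z_l=e^{-j2\pi(\psi_l-\bar\psi_1)}$. After multiplying the gains and beams by fixed phases, which does not affect (2), we can write

$$h_m=\frac1{\sqrt N}\sum_l\beta_lz_l^m,\qquad \tilde h_n=\frac1{\sqrt N}\sum_{m=0}^{N-1}h_m\zeta_n^{-m},\tag{4}$$

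where the $\zeta_n$ are the $N$th roots of unity. The first formula defines $h_m$ for all integers $m$. The transform treats the array as periodic, so leakage is driven by the jump $h_N-h_0$.

**Lemma 2.** *For finite SNRs and all $N$, directions and gains,*

$$(|h_0|+|h_N|)^2\le\frac{2P}{N}\big(\|\boldsymbol\beta\|_*^2+|h_N|^2\big).\tag{5}$$

*Proof:* Let $\mathbf V_M$ have entries $N^{-1/2}z_l^m$ for $0\le m<M$. The matrix $\mathbf T_M=\mathbf I+\mathbf V_M\boldsymbol\Sigma\mathbf V_M^H$ is Toeplitz. For $|\omega|=1$, put

$$\mathbf u=(-\omega,0,\dots,0,1)^T\in\mathbb C^{N+1},\qquad \mu=\tfrac12\mathbf u^H\mathbf T_{N+1}^{-1}\mathbf u.$$

By the Cauchy–Schwarz inequality and the matrix inversion lemma,

$$\max_{\boldsymbol\beta\neq\mathbf 0}\frac{|h_N-\bar\omega h_0|^2}{\|\boldsymbol\beta\|_*^2+|h_N|^2}=\mathbf u^H(\mathbf I-\mathbf T_{N+1}^{-1})\mathbf u=2-2\mu.$$

It therefore suffices to prove $\mu\ge1-P/N$ for every $\omega$.

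We slide the array along one of twice its length. Write $\mathbf T=\mathbf T_{2N}$. For $0\le s<N$, place $\mathbf T_{N+1}^{-1}\mathbf u$ in positions $s,\dots,s+N$ of an otherwise zero vector of length $2N$. Multiply this vector by $\mathbf T$ to obtain $\mathbf x_s$. By the Toeplitz property, $\mathbf x_s$ equals $\mathbf u$ in those positions, and $\mathbf x_s^H\mathbf T^{-1}\mathbf x_s=2\mu$.

Let $\mathbf X=[\mathbf x_0,\dots,\mathbf x_{N-1}]$. Its upper and lower $N\times N$ blocks $\mathbf X_1$ and $\mathbf X_2$ are triangular, with diagonal entries of modulus one. Minkowski's determinant inequality gives

$$\det(\mathbf X^H\mathbf X)^{1/N}\ge\det(\mathbf X_1^H\mathbf X_1)^{1/N}+\det(\mathbf X_2^H\mathbf X_2)^{1/N}=2.$$

All eigenvalues of $\mathbf T^{-1}$ lie in $(0,1]$. By interlacing, its compression to any subspace has determinant at least $1/\det\mathbf T$. Hadamard's inequality now yields

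$$(2\mu)^N\ge\det(\mathbf X^H\mathbf T^{-1}\mathbf X)\ge\frac{2^N}{\det\mathbf T}.$$

The columns of $\mathbf V_{2N}$ have squared norm 2. Hadamard's inequality also gives

$$\det\mathbf T=\det(\mathbf I+\boldsymbol\Sigma^{1/2}\mathbf V_{2N}^H\mathbf V_{2N}\boldsymbol\Sigma^{1/2})\le\prod_l(1+2\gamma_l).$$

Hence $\mu\ge1-\frac1N\sum_l\ln(1+2\gamma_l)$. The other bound, $\mu\ge1-L(L+1)/N$, is proved in Appendix A. ∎

This argument bounds an estimation error by the mutual information $\ln\det\mathbf T_{2N}$, in the spirit of Duncan's theorem [13]. The doubled aperture handles both ends at once and produces the factor 2 inside the logarithm.

### B. Beam selection rule

In this subsection, assume that the SNRs are finite, the $z_l$ are distinct, $z_l^N\ne1$, and $N>4P$. Put $q=2P/(N-2P)<1$. Norms and adjoints on $\mathbb C^L$ refer to $\|\cdot\|_*$.

Let $\mathbf Z=\operatorname{diag}(z_l)$, and let $\boldsymbol\Delta$ be the functional $\boldsymbol\beta\mapsto h_N-h_0$. Let the vector $\mathbf k$ represent the functional $\boldsymbol\beta\mapsto h_{N-1}$, and put $\kappa=\|\mathbf k\|_*^2$. Applying (5) to $\boldsymbol\beta$ and to $\mathbf Z^{-1}\boldsymbol\beta$ shows that both $(|h_0|+|h_N|)^2$ and $(|h_{-1}|+|h_{N-1}|)^2$ are at most $q\|\boldsymbol\beta\|_*^2$. Therefore

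$$\|\boldsymbol\Delta\|^2\le q,\qquad\kappa\le q.\tag{6}$$

Set $\mathbf M=\mathbf Z-\mathbf k\boldsymbol\Delta$ and $\mathbf c=\sqrt{1-\kappa}\,\boldsymbol\Delta$. We have $\|\mathbf Z\boldsymbol\beta\|_*^2=\|\boldsymbol\beta\|_*^2+|h_N|^2-|h_0|^2$ and $\langle\mathbf Z\boldsymbol\beta,\mathbf k\rangle_*=h_N$. Expanding the square gives

$$\|\mathbf M\boldsymbol\beta\|_*^2+|\mathbf c\boldsymbol\beta|^2=\|\boldsymbol\beta\|_*^2.$$

We can thus choose a last column that makes $\begin{bmatrix}\mathbf M&\mathbf b\\ \mathbf c&d\end{bmatrix}$ unitary, with $d=\sqrt{1-\|\mathbf c\|^2}\in[\sqrt{1-q},1)$.

All eigenvalues of $\mathbf M$ lie strictly inside the unit circle. Otherwise, an eigenvector would be annihilated by $\boldsymbol\Delta$ and would be an eigenvector of $\mathbf Z$, which our assumptions exclude. Define

$$\mathbf r(\zeta)=\mathbf c(\zeta\mathbf I-\mathbf M)^{-1},\quad \Theta=d+\mathbf r\mathbf b,\quad \xi=j\frac{1-\Theta}{1+\Theta},\quad \hat{\mathbf r}=\frac{2\mathbf r}{1+\Theta}.$$

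The function $\Theta$ is a form of the characteristic function of the contraction $\mathbf M$ [14]. The unitary matrix above maps the row $[\mathbf r,1]$ to $[\zeta\mathbf r,\Theta]$, so

$$1-\Theta(\zeta)\overline{\Theta(\zeta')}=(\zeta\bar\zeta'-1)\,\mathbf r(\zeta)\mathbf r(\zeta')^*.$$

On the unit circle, it follows that $|\Theta|=1$, that $\xi$ is real or infinite, and that

$$\hat{\mathbf r}(\zeta)\hat{\mathbf r}(\zeta')^*=2j\,\frac{\xi(\zeta)-\xi(\zeta')}{1-\zeta\bar\zeta'},\qquad \|\hat{\mathbf r}(e^{j\theta})\|^2=-2\frac{d\xi}{d\theta}.\tag{7}$$

Summing the geometric series in (4) gives $\tilde h_n=-N^{-1/2}\zeta_n\boldsymbol\Delta(\zeta_n\mathbf I-\mathbf Z)^{-1}\boldsymbol\beta$. Since $\mathbf r\,(\zeta\mathbf I-\mathbf Z)=(\sqrt{1-\kappa}-\mathbf{rk})\boldsymbol\Delta$, we obtain

$$\big|\sqrt{1-\kappa}-\mathbf r(\zeta_n)\mathbf k\big|\,|\tilde h_n|=N^{-1/2}|\mathbf r(\zeta_n)\boldsymbol\beta|.\tag{8}$$

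These identities lead to the following rule for small $\varepsilon$. It takes $O(NL^2+L^3)$ arithmetic operations, since $\mathbf M$ is a rank-one update of a diagonal matrix.

> **Algorithm 1: Selection of a sufficient support**
>
> **Input:** The directions, the SNRs and $\varepsilon$.
>
> 1. If $N\le2P/(\pi^2\varepsilon)$, return all beams.
> 2. Set $\eta=\varepsilon^{1/3}$ and $\tau=\varepsilon(\sqrt{1-q}-\eta)^2/(1+\eta)^2$.
> 3. Set $\mathcal B_1=\{n:|\xi(\zeta_n)|>\pi\tau/2\text{ or }\|\hat{\mathbf r}(\zeta_n)\|^2>N\tau\eta^2\}$.
> 4. Set $\mathcal B_2=\{n\notin\mathcal B_1:|\mathbf r(\zeta_n)\mathbf k|>\eta\}$.
>
> **Output:** $\mathcal B=\mathcal B_1\cup\mathcal B_2$.

### C. Performance analysis

We need a version of the Putnam–Kato inequality for positive commutators [15] that tolerates a small defect.

**Lemma 3.** *Let $\tau,\eta>0$. Let $\mathbf X,\mathbf Y,\mathbf D$ be Hermitian matrices with $\|\mathbf X\|\le\pi\tau/2$, $\|\mathbf Y\|\le1$ and $\mathbf D\preceq\tau\eta^2\mathbf I$. If $\mathbf W=j(\mathbf{XY}-\mathbf{YX})+\mathbf D\succeq\mathbf 0$, then $\|\mathbf W\|\le\tau(1+\eta)^2$.*

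*Proof:* See Appendix B. ∎

**Theorem 1.** *For all $L\ge1$, all $\gamma_l\in(0,\infty]$ and all $\varepsilon\in(0,1)$,*

$$S^*\le\frac{2P}{\pi^2\varepsilon}+C\,\frac{P+L}{\varepsilon^{2/3}}.\tag{9}$$

*Proof:* By enlarging $C$, we may assume that $\varepsilon$ is below a small absolute constant. We may also assume $N>2P/(\pi^2\varepsilon)$. Then

$$q=\frac{2P}N(1+O(\varepsilon))=O(\varepsilon),\qquad\tau=\varepsilon(1-O(\eta)).$$

For fixed $N$, there are finitely many beam sets, and (2) is preserved under limits. It therefore suffices to treat the directions and SNRs allowed in Section III-B.

*Sufficiency.* Let $\mathbf W$ be the Gram matrix of the functionals $N^{-1/2}\hat{\mathbf r}(\zeta_n)$, $n\notin\mathcal B_1$. By (7), it has the form in Lemma 3. Here $\mathbf X=\operatorname{diag}(\xi(\zeta_n))$, $\mathbf D$ is the diagonal of $\mathbf W$, and

$$Y_{nn}=0,\qquad Y_{nn'}=\frac{2}{N(1-\zeta_n\bar\zeta_{n'})}\quad(n\ne n').$$

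For all $n,n'$, we have $Y_{nn'}=N^{-2}\sum_{m=0}^{N-1}(N-1-2m)(\zeta_n\bar\zeta_{n'})^m$. Thus $\mathbf Y$ is a principal submatrix of a Hermitian matrix with eigenvalues $(N-1-2m)/N$, and $\|\mathbf Y\|\le1$. Lemma 3 and $|1+\Theta|\le2$ give

$$\frac1N\sum_{n\notin\mathcal B_1}|\mathbf r(\zeta_n)\boldsymbol\beta|^2\le\tau(1+\eta)^2\|\boldsymbol\beta\|_*^2.\tag{10}$$

Outside $\mathcal B$, the first factor in (8) is at least $\sqrt{1-q}-\eta$. By the choice of $\tau$, (10) implies (2).

*Number of beams.* The function $\Theta$ is rational of degree at most $L$ and analytic on $|\zeta|\ge1$, with $\Theta(\infty)=d$. For $\zeta$ uniform on the circle, the mean of $\Theta^i$ is therefore $d^i$ for every $i\ge0$. These are the moments of the Poisson kernel at $d$. Hence $\xi$ has a centered Cauchy distribution with scale

$$\frac{1-d}{1+d}\le\frac{q}{4(1-q)}=\frac{P}{2N}(1+O(\varepsilon)).$$

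This is the circle form of Boole's identity [16]. It shows that the set $\{|\xi|>\pi\tau/2\}$ has probability at most $2P(1+O(\varepsilon))/(\pi^2\tau N)$.

The function $\xi$ takes each value at most $L$ times. By (7), the integral of $\|\hat{\mathbf r}\|^2\,d\theta/2\pi$ over $\{|\xi|\le\pi\tau/2\}$ is at most $\tau L$. The part of this set on which $\|\hat{\mathbf r}\|^2>N\tau\eta^2$ thus has probability at most $L/(N\eta^2)$.

After clearing denominators, each condition in step 3 states that a trigonometric polynomial of degree at most $L$ is positive. Their union therefore consists of at most $2L$ arcs. An arc of probability $y$ contains at most $Ny+1$ points $\zeta_n$. Consequently,

$$|\mathcal B_1|\le\frac{2P(1+O(\varepsilon))}{\pi^2\tau}+\frac L{\eta^2}+2L.$$

Finally, (6) and (10) with $\boldsymbol\beta=\mathbf k$ give $|\mathcal B_2|\le N\varepsilon q/\eta^2=O(P)$. Adding the two bounds proves (9). ∎

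### D. Channels that attain the bound

Take $N$ odd and $\psi_l=x_l/N$, with the real numbers $x_l$ fixed. Define

$$f(u)=\sum_l\beta_le^{j2\pi x_lu},\qquad J=\frac{f(\frac12)-f(-\frac12)}{j}=2\sum_l\beta_l\sin\pi x_l.$$

Norms of functions are taken in $L^2[-\frac12,\frac12]$.

**Lemma 4.** *Let $J\ne0$, $0<\eta<1$ and $S\ge0$. As $N\to\infty$ through odd integers, $\|\tilde{\mathbf h}\|\to\|f\|$ and*

$$\liminf_N\min_{|\mathcal B|\le S}\|\tilde{\mathbf h}_{\mathcal B^c}\|^2\ge\frac{(1-\eta)^2|J|^2}{\pi^2\big(S+3+\|f'\|^2/|\eta J|^2\big)}.\tag{11}$$

*Proof:* Index the beams by the integers $N\bar\psi_n$. By (1), entry $n$ tends to the Fourier coefficient $\hat f(n)=\sum_l\beta_l\operatorname{sinc}(n-x_l)$. The squared norm tends to $\sum_{l,i}\beta_l\bar\beta_i\operatorname{sinc}(x_l-x_i)=\|f\|^2$. Hence $\tilde{\mathbf h}\to\hat f$ in $\ell^2(\mathbb Z)$, and it suffices to treat $\hat f$.

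Integration by parts gives $2\pi jn\hat f(n)=\widehat{f'}(n)-j(-1)^nJ$. By Parseval's identity, $|\widehat{f'}(n)|>\eta|J|$ for at most $\|f'\|^2/|\eta J|^2$ indices. At all other nonzero indices, $|\hat f(n)|\ge(1-\eta)|J|/(2\pi|n|)$. After any $S'$ nonzero integers are deleted, the sum of $n^{-2}$ over the remaining ones is at least $4/(S'+3)$. This proves (11). ∎

Combining (2) and (11), every such $f$ gives

$$S^*\ge\frac{(1-\eta)^2|J|^2}{\pi^2\varepsilon\big(\|f\|^2+\sum_l|\beta_l|^2/\gamma_l\big)}-\frac{\|f'\|^2}{\eta^2|J|^2}-3.\tag{12}$$

Our extremal paths have equal powers and alternating signs, and they are almost one beam apart.

**Lemma 5.** *For every $t>0$ and $\delta>0$, there is a Lipschitz function $\vartheta:[0,1]\to\mathbb R$ with the following property. If*

$$x_l=l+\frac12+\frac{\vartheta(l/L)}\pi,\qquad\beta_l=(-1)^l\,2\sinh\frac t2,\tag{13}$$

*then, for all large $L$,*

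$$\Big|\frac JL-2t\Big|\le\delta,\qquad\Big|\frac{\|f\|^2}L-2(t-1+e^{-t})\Big|\le\delta.\tag{14}$$

*Moreover, $\operatorname{sinc}(x_l-x_i)=O(1/L)$ for $l\neq i$, and $\|f'\|^2=O(L^3)$, with constants depending on $t$ and $\delta$.*

*Proof:* For any Lipschitz $\vartheta$, write $\vartheta_l=\vartheta(l/L)$. For $l\ne i$,

$$(-1)^{l-i}\operatorname{sinc}(x_l-x_i)=\frac{\sin(\vartheta_l-\vartheta_i)}{\pi(l-i)+\vartheta_l-\vartheta_i}=O(1/L).$$

Since $x_l=O(L)$, this also bounds $\|f'\|^2$. Passing to Riemann sums gives

$$\frac JL\to4\sinh\frac t2\int_0^1\cos\vartheta(y)\,dy,$$

$$\frac{\|f\|^2}L\to4\sinh^2\frac t2\,\Big[1+\frac1\pi\int_0^1\!\!\int_0^1\frac{\sin(\vartheta(y)-\vartheta(y'))}{y-y'}\,dy\,dy'\Big].\tag{15}$$

We first evaluate these two expressions for the unbounded profile

$$\vartheta_0(y)=-a\,w(y),\qquad w(y)=\ln\frac y{1-y},\qquad a=\frac t{2\pi}.$$

Euler's beta integral gives $\int_0^1\cos\vartheta_0=\pi a/\sinh\pi a$. The first expression therefore equals $2t$.

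For the second, put $w'=w(y')$ and $s=w-w'$. Then

$$\frac{dy\,dy'}{y-y'}=\frac{dw\,dw'}{8\sinh\frac s2\cosh\frac w2\cosh\frac{w'}2},\qquad\int_{\mathbb R}\frac{dw}{\cosh\frac w2\cosh\frac{w-s}2}=\frac{2s}{\sinh\frac s2}.$$

Using $1/(4\sinh^2\frac s2)=\sum_{n\ge1}ne^{-n|s|}$, the double integral in (15) becomes

$$-\int_{\mathbb R}\frac{s\sin as}{4\sinh^2\frac s2}\,ds=-\sum_{n\ge1}\frac{4an^2}{(n^2+a^2)^2}=-\frac d{da}(\pi a\coth\pi a).$$

The second expression thus equals $4\sinh^2\frac t2\,(1-\coth\frac t2)+2t=2(t-1+e^{-t})$.

Now clip $w$ to $[-R,R]$, which makes the profile Lipschitz. The integrand in (15) is dominated by $a|w-w'|/|y-y'|$. This function is integrable by the same change of variables. Dominated convergence gives (14) for large $R$. ∎

**Theorem 2.** *Fix $0<\gamma_{\min}\le\gamma_{\max}<\infty$. Let $L\to\infty$ and $\varepsilon\to0$ at any relative speed. Uniformly over $\gamma_l\in[\gamma_{\min},\gamma_{\max}]$,*

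$$S^*=(1+o(1))\,\frac{2}{\pi^2\varepsilon}\sum_{l=1}^L\ln(1+2\gamma_l).\tag{16}$$

*Proof:* Theorem 1 gives the upper bound. For the lower bound, suppose first that all SNRs equal $\gamma$, and use (13) with $t=\ln(1+2\gamma)$. Then $\sum_l|\beta_l|^2/\gamma=2L(1-e^{-t})$. By (14), both $J$ and $\|f\|^2+\sum_l|\beta_l|^2/\gamma$ are within $\delta L$ of $2Lt$. For fixed small $\delta$ and $\eta$, the subtracted terms in (12) are $O(L)=o(L/\varepsilon)$. Letting $\delta,\eta\to0$ proves (16).

For unequal SNRs, round each $\ln(1+2\gamma_l)$ down by at most $\delta$ to one of $r$ fixed positive values. Lowering the SNRs can only decrease $S^*$. Give zero gain to every class with fewer than $\delta L/r$ paths. This discards at most $\delta L$ paths.

Apply Lemma 5 to each remaining class, and shift the $x_l$ of class $i$ by $2iRL$, where $R$ is a large fixed integer. Even shifts preserve $J$, so the jumps of the classes add. Paths in different classes are at least $RL$ apart, so their cross terms contribute $O(L/R)$ to $\|f\|^2$.

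Thus $J$ and $\|f\|^2+\sum_l|\beta_l|^2/\gamma_l$ both equal $2\sum_l\ln(1+2\gamma_l)+O(\delta L+L/R)$, with constants depending only on the SNR range. For fixed $\delta$ and $R$, we still have $\|f'\|^2=O(L^3)$. Apply (12), and then let $\delta,\eta\to0$ and $R\to\infty$. ∎

We now return to the power criterion of [1, Lemma 2]. Say that a channel has *cancellation at most* $\Gamma$ if $\sum_l|\beta_l|^2\le\Gamma\|\tilde{\mathbf h}\|^2$. Let $S^\circ(L,\Gamma,\varepsilon)$ be the least integer $S$ such that every such $L$-path channel, for every $N$, has at least a fraction $1-\varepsilon$ of its power on at most $S$ beams. Here the beams may depend on the gains.

**Corollary 1.** *For fixed $\Gamma\ge1$, as $L\to\infty$ and $\varepsilon\to0$,*

$$S^\circ=(1+o(1))\frac{2\varphi(\Gamma)L}{\pi^2\varepsilon},\qquad\varphi(\Gamma)=\inf_{\gamma>0}\Big(1+\frac\Gamma\gamma\Big)\ln(1+2\gamma).\tag{17}$$

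*We have $\varphi(1)=2$. For $\Gamma>1$, the function is given parametrically by*

$$\Gamma_t=\frac{\cosh t-1}{t-1+e^{-t}},\qquad\varphi(\Gamma_t)=\frac{t^2}{t-1+e^{-t}},\qquad t>0.\tag{18}$$

*Proof:* For the upper bound, apply Theorem 1 with a common fixed $\gamma$ and accuracy $\varepsilon/(1+\Gamma/\gamma)$.

Write $\varphi_t=t^2/(t-1+e^{-t})$. By (14), the channels (13) have cancellation arbitrarily close to $\Gamma_t$, and $J^2/(L\|f\|^2)$ arbitrarily close to $2\varphi_t$. Lemma 4 therefore gives $\liminf\varepsilon S^\circ/L\ge2\varphi_t/\pi^2$ whenever $\Gamma>\Gamma_t$.

For $\gamma=(e^t-1)/2$, direct substitution gives $\varphi_t=(1+\Gamma_t/\gamma)t\ge\varphi(\Gamma_t)$. The function $\varphi$ is concave on $(0,\infty)$ and hence continuous, and $\Gamma_t$ takes every value in $(1,\infty)$. This proves (17) for $\Gamma>1$. Comparing the two bounds as $\Gamma\downarrow\Gamma_t$ gives $\varphi_t\le\varphi(\Gamma_t)$, which proves (18).

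For $\Gamma=1$, take $x_l=l+\frac12$ and $\beta_l=(-1)^l$. These paths are orthogonal for $N\geq L$, with $J^2/\|f\|^2=4L$ and $\|f'\|^2/J^2=O(L)$. Lemma 4 gives the lower bound with coefficient 2, and letting $\gamma\to0$ shows that $\varphi(1)\le2$. ∎

Corollary 1 shows how far the single-path rule extends. The count of $4/(\pi^2\varepsilon)$ beams per path remains asymptotically correct when $\Gamma=1$. It is insufficient in the worst case for every $\Gamma>1$, because $t-1+e^{-t}<t^2/2$. The extra cost grows slowly, since $\varphi(\Gamma)\sim\ln\Gamma$ as $\Gamma\to\infty$.

The squared error of any estimate is at least the channel power outside its support. The lower bound therefore applies to the SD estimator and to every other estimator with a beam-sparse output, even with unlimited noiseless pilots.

### E. Arbitrarily high SNR

Theorem 2 keeps the SNR bounded. The next result allows it to grow with $L$.

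**Theorem 3.** *Suppose that all paths have SNR $\gamma\in[1,\infty]$. There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $L\ge1$ and $\varepsilon\le\varepsilon_0$,*

$$c\,\frac{L\min\{L,\ln(1+2\gamma)\}}\varepsilon\le S^*\le C\,\frac{L\min\{L,\ln(1+2\gamma)\}}\varepsilon.\tag{19}$$

*For $\gamma=\infty$,*

$$S^*=\frac{2L(L+1)}{\pi^2\varepsilon}+O(L^2\varepsilon^{-2/3}).\tag{20}$$

*Proof:* See Appendix C. ∎

## IV. Numerical Results

This section evaluates the leading coefficients derived above. The values are asymptotic and do not come from simulations.

The table gives the limiting number of beams per path, multiplied by $\varepsilon$. For an isolated path, [1, Lemma 2] and (2) give $\frac4{\pi^2}\frac\gamma{1+\gamma}$. For many paths with arbitrary directions, Theorem 2 gives $\frac2{\pi^2}\ln(1+2\gamma)$.

| Path SNR $\gamma$ | 0 dB | 10 dB | 20 dB | 30 dB | 40 dB |
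|---|---|---|---|---|---|
| Isolated path | 0.203 | 0.368 | 0.401 | 0.405 | 0.405 |
| Worst-case directions | 0.223 | 0.617 | 1.075 | 1.540 | 2.007 |

The two rows nearly agree at low SNR, but they differ by a factor of 3.8 at 30 dB. Such values of $\gamma$ are not unusual, since 256 antennas already provide 24 dB of array gain.

For the power criterion, $t=2$ and $t=4$ in (18) give $(\Gamma,\varphi)\approx(2.43,3.52)$ and $(8.72,5.30)$. Thus about 3.9 dB of cancellation raises the worst-case count by 76%. With three paths and unrestricted gains, (20) gives twice the count suggested by the single-path rule.

## V. Conclusions

For an ideal linear lens array and SNRs in a fixed range, the worst-case size of an $\varepsilon$-sufficient support is asymptotically $\frac2{\pi^2\varepsilon}\sum_l\ln(1+2\gamma_l)$ as $L\to\infty$ and $\varepsilon\to0$. The upper bound holds for every array size and assumes known directions. The matching examples use chosen directions on sufficiently large arrays, so they do not describe typical random channels. When $\ln\gamma$ is comparable to $L$, we have determined the order but not the leading constant. That constant and the extension to planar arrays remain open.

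## Appendix A: Completion of the Proof of Lemma 2

We prove $\mu\ge1-L(L+1)/N$, which is trivial unless $L<N$. The argument uses the known link between Wronskians and the Bethe equations of the Gaudin model [17]. The operator in (24) is of the dynamical Weyl group type studied in [18]. We derive the identities that we need.

A common rotation of the directions reduces the problem to $\omega=1$. Identify $\mathbb C^{N+1}$ with the polynomials of degree at most $N$, so that $\mathbf u=z^N-1$. Let $p$ be monic of degree $L$, with all zeros on the unit circle. Let $\Psi$ be the orthogonal projection of $\mathbf u$ onto the multiples of $p$, and put $\mu(p)=\frac12\|\Psi\|^2$. This number is positive because $|\langle p,\mathbf u\rangle|=1$.

For $p=\prod_l(z-\bar z_l)$, the matrix $\mathbf T_{N+1}$ acts as the identity on the multiples of $p$. Hence $\mu\ge\mu(p)$. It suffices to prove

$$\mu(p)\ge\prod_{i=1}^L\frac{N-i}{N+i},\tag{21}$$

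since the product is at least $1-\sum_i2i/N$. We use induction on $L$, the case $L=0$ being trivial. By compactness, we may take $p$ to minimize $\mu(p)$.

*Step 1: Stationarity.* Let $p$ have distinct zeros $y_i$ with multiplicities $\nu_i$. The vector $F=\mathbf u-\Psi$ has a unique decomposition $F=\sum_iF_i$, where $F_i(m)=\rho_i(m)y_i^{-m}$ and $\rho_i$ is a polynomial of degree less than $\nu_i$. If the coefficient of $m^{\nu_i-1}$ in some $\rho_i$ vanishes, then $\mu(p)=\mu(p/(z-y_i))$, and induction applies. We therefore assume that none vanishes.

The antiunitary map $v(m)\mapsto-\overline{v(N-m)}$ fixes $\mathbf u$ and preserves each summand of the decomposition. It therefore fixes $\Psi$, each $F_i$, and each vector $j(m-\frac N2)F_i(m)$. Inner products between such vectors are real.

Replacing $F_i(m)$ by $e^{js(m-N/2)}F_i(m)$ rotates $y_i$. By minimality, this cannot decrease $\|\mathbf u-F\|$. Differentiating at $s=0$ gives

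$$\langle\Psi,(m-\tfrac N2)F_i\rangle=0.\tag{22}$$

Since $(m-\frac N2)\rho_i(m)$ has degree $\nu_i$, the polynomial $\Psi$ vanishes at $y_i$ to order at least $\nu_i+1$.

By symmetry, $\sum_m(m-\frac N2)|\Psi_m|^2=0$. Summing (22) over $i$ thus gives $\Psi_N+\Psi_0=0$. Also, $\Psi_N-\Psi_0=2\mu(p)$, so $\Psi_N=\mu(p)$.

*Step 2: Bethe equations.* Extend $F(m)$ to all $m\ge0$ by its formula. There are polynomials $n_0,n_1$ of degree less than $L$ such that

$$\sum_{m\ge0}F(m)z^m=\frac{n_0}p,\qquad\sum_{m>N}F(m)z^m=\frac{z^{N+1}n_1}p.$$

The poles have full order, so $n_1(y_i)\ne0$. With $Q=p+zn_1$ and $Q_0=p+n_0$, we have $p\Psi=z^NQ-Q_0$. The polynomial $Q$ has degree $L$ and leading coefficient $\mu(p)$, and $|Q(0)|=1$. Its zeros $w_1,\dots,w_L$ avoid $0$ and all $y_i$, and they satisfy $|\prod_kw_k|=1/\mu(p)$.

Consider the Wronskian

$$W=(z^NQ)'Q_0-z^NQ\,Q_0'=(p\Psi)'Q_0-p\Psi\,Q_0'.$$

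It has degree $N+2L-1$ and leading coefficient $N\mu(p)$. The first expression is divisible by $z^{N-1}$, and by Step 1 the second is divisible by $p^2$. Hence $W=N\mu(p)z^{N-1}p^2$. In particular, $W(w_k)\ne0$, so the $w_k$ are simple.

Let $\alpha_1,\dots,\alpha_{2L}$ be the zeros of $p^2$, with multiplicity. At $w_k$, we have $W'/W=(z^NQ)''/(z^NQ)'$, which reads

$$\sum_{a=1}^{2L}\frac1{w_k-\alpha_a}-\sum_{i\ne k}\frac2{w_k-w_i}=\frac{N+1}{w_k}.\tag{23}$$

*Step 3: The product of the roots.* Work in $\mathbb C[X_1,\dots,X_{2L}]/(X_1^2,\dots,X_{2L}^2)$, with the square-free monomials orthonormal. Let $\mathsf f$ be multiplication by $\sum_aX_a$. Its adjoint $\mathsf e$ is induced by $\sum_a(\partial_a-X_a\partial_a^2)$, which preserves the ideal. Put

$$B_k=\sum_a\frac{X_a}{w_k-\alpha_a},\qquad v_I=\prod_{k\notin I}B_k,\qquad v=v_\emptyset.$$

In degree $r$, we have $\mathsf{ef}-\mathsf{fe}=2L-2r$. Thus $\mathsf f$ is injective in degrees below $L$. Multiplication by $B_k$ is conjugate to $\mathsf f$ by a rescaling of the variables, so $v\ne0$.

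The product rule, partial fractions and (23) give

$$\mathsf e\,v_I=\sum_{k\notin I}\Big(\frac{N+1}{w_k}+\sum_{i\in I}\frac2{w_k-w_i}\Big)v_{I\cup\{k\}}.$$

Let $U_s=\sum_{|I|=s}v_I/\prod_{i\in I}w_i$. Since $\frac{w_k}{w_k-w_i}+\frac{w_i}{w_i-w_k}=1$, we obtain $\mathsf eU_s=(s+1)(N+1+s)U_{s+1}$. Therefore $U_s=\mathsf e^sv/(s!\,(N+1)_s)$, where $(\cdot)_s$ is the rising factorial.

The substitution $\mathsf R:X_a\mapsto\alpha_aX_a$ is unitary and sends $B_k$ to $w_kB_k-\sum_aX_a$. Expanding the product gives

$$\mathsf Rv=\Big(\prod_kw_k\Big)\sum_{s=0}^L\frac{(-1)^s\,\mathsf f^s\mathsf e^s}{s!\,(N+1)_s}\,v.\tag{24}$$

By the standard representation theory of $\mathfrak{sl}_2$, the degree-$L$ part splits orthogonally into components of spin $r=0,\dots,L$. On spin $r$, the operator $\mathsf f^s\mathsf e^s$ equals $(r+s)!/(r-s)!$ for $s\le r$, and zero otherwise. By the Chu–Vandermonde identity, the sum in (24) acts there as

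$$\sum_{s=0}^r\frac{(-r)_s(r+1)_s}{s!\,(N+1)_s}=\prod_{i=1}^r\frac{N-i}{N+i}.$$

These numbers are positive and decrease with $r$. Taking norms in (24) proves (21). ∎

## Appendix B: Proof of Lemma 3

We adapt Kato's argument [15]. Let $\mathbf v$ be a unit eigenvector of $\mathbf W$ for $\lambda=\|\mathbf W\|$. Put

$$\mathbf v_s=e^{-js\mathbf X}\mathbf v,\qquad\chi(s)=\mathbf v^H\mathbf v_s,\qquad y(s)=\mathbf v_s^H\mathbf Y\mathbf v_s.$$

Since $\mathbf W\succeq\lambda\mathbf{vv}^H$, we have $y'\ge\lambda|\chi|^2-\tau\eta^2$. Also, $|y|\le1$.

Let $a=\pi\tau/2$ and $b=a\eta$. Integrate against $1/(1+b^2s^2)$, which has total variation 2 and integral $\pi/b$. This gives

$$\lambda\int_{\mathbb R}\frac{|\chi(s)|^2}{1+b^2s^2}\,ds\le2+\frac{\pi\tau\eta^2}b=2(1+\eta).\tag{25}$$

The function $\chi$ is the Fourier transform of a probability measure on $[-a,a]$. Let $\rho$ be the convolution of this measure with the exponential density of mean $b$. By Plancherel's identity, the integral in (25) equals $2\pi\int\rho^2$.

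Define $g=0$ below $-a$, $g=1$ on $[-a,a]$, and $g(x)=2e^{-(x-a)/b}$ above $a$. Above $a$, the density $\rho$ is a multiple of $e^{-x/b}$. It follows that $\int g\rho=1$. Since $\int g^2=2(a+b)$, the Cauchy–Schwarz inequality gives

$$2\pi\int\rho^2\ge\frac\pi{a+b}=\frac2{\tau(1+\eta)}.$$

Substituting into (25) proves the lemma. ∎

## Appendix C: Proof of Theorem 3

The upper bounds follow from Theorem 1. For the lower bounds, put $\Lambda=L(L+1)$, and let $p$ be the derivative of the Legendre polynomial of degree $L$. We use the following classical facts [19], [20], with integrals over $[-1,1]$:

$$\max_{[-1,1]}|p|=p(1)=\frac\Lambda2,\quad\int p^2=\Lambda,\quad\int p'^2\le CL^4\Lambda,\quad\int(1-v^2)p'^2\le L^2\Lambda.$$

We also use $|p(v)|\le p(1)(v+\sqrt{v^2-1})^{L-1}$ for $v\ge1$.

Given $g\in[1/L,2)$, choose $\alpha\in(0,\pi)$ with $\alpha\cot\frac\alpha2=g$. Define

$$f(u)=e^{j\pi\iota u}\,p(v),\qquad v=\frac{\sin\alpha u}{\sin(\alpha/2)},$$

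where $\iota=1$ for odd $L$ and $\iota=0$ for even $L$. By the parity of $p$, the function $f$ is a sum of $L$ exponentials, and $|J|=\Lambda$.

On $[-\frac12,\frac12]$, we have $dv/du=\sqrt{g^2+\alpha^2(1-v^2)}$. This lies between $g$ and $g+\pi^2(1-v^2)/g$. Changing variables and using $g\ge1/L$, we obtain

$$\|f\|^2\le\frac\Lambda g,\qquad\frac{\|f'\|^2}{|J|^2}\le CgL^2.\tag{26}$$

For $\gamma=\infty$, insert (26) into (12) with $\eta=\varepsilon^{1/3}$, and let $g\to2$. This proves (20).

For finite $\gamma\ge1$, choose $gL=\min\{L,\max\{1,\frac16\ln\gamma\}\}$. Then $g\le1$, so $\alpha>\pi/2$ and $\frac\pi2-\frac\alpha2\le\cot\frac\alpha2\le g$. Parseval's identity gives

$$\sum_l|\beta_l|^2=\frac1\pi\int_{-\pi/2}^{\pi/2}p\Big(\frac{\sin\theta}{\sin(\alpha/2)}\Big)^2d\theta\le\|f\|^2+g\Lambda^2(1+2g)^{2L}\le\frac\Lambda g\big(1+e^{6gL}\big).$$

Here we split the integral at $|\theta|=\alpha/2$ and used $g^2\Lambda\le2(gL)^2\le e^{2gL}$. Since $e^{6gL}\le e^6\gamma$, it follows that $\|f\|^2+\sum_l|\beta_l|^2/\gamma\le C\Lambda/g$.

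Now (12) with $\eta=\frac12$ gives $S^*\ge c\,gL^2/\varepsilon-CgL^2$. The quantity $gL$ is within constant factors of $\min\{L,\ln(1+2\gamma)\}$. This proves (19) for small $\varepsilon_0$. ∎

## References

[1] X. Gao, L. Dai, S. Han, C.-L. I, and X. Wang, "Reliable beamspace channel estimation for millimeter-wave massive MIMO systems with lens antenna array," arXiv:1707.07624, 2017.

[2] J. Brady, N. Behdad, and A. Sayeed, "Beamspace MIMO for millimeter-wave communications: System architecture, modeling, analysis, and measurements," *IEEE Trans. Antennas Propag.*, vol. 61, no. 7, 2013.

[3] A. Sayeed and J. Brady, "Beamspace MIMO for high-dimensional multiuser communication at millimeter-wave frequencies," in *Proc. IEEE GLOBECOM*, 2013.

[4] P. Amadori and C. Masouros, "Low RF-complexity millimeter-wave beamspace-MIMO systems by beam selection," *IEEE Trans. Commun.*, vol. 63, no. 6, 2015.

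[5] T. Xie, L. Dai, D. W. K. Ng, and C.-B. Chae, "On the power leakage problem in millimeter-wave massive MIMO with lens antenna arrays," *IEEE Trans. Signal Process.*, vol. 67, no. 18, 2019.

[6] C. Cebeci, O. Delafrooz Noroozi, and U. Madhow, "Beamspace dimensionality reduction for massive MU-MIMO: The geometry of linear scaling," arXiv:2512.06234, 2025.

[7] M. S. Mukwayi, M. A. van Wyk, and A. M. McDonald, "Placing the beamspace window on a hopping carrier: Bin drift, exact capture and the cost of rounding," arXiv:2610.37067, 2026.

[8] Y. Chi, L. L. Scharf, A. Pezeshki, and A. R. Calderbank, "Sensitivity to basis mismatch in compressed sensing," *IEEE Trans. Signal Process.*, vol. 59, no. 5, 2011.

[9] D. Cai, X. Chen, X. Shao, and Y. Wang, "Improved algorithms for learning Fourier-sparse signals," arXiv:2608.06385, 2026.

[10] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," arXiv:1609.01361, 2016.

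[11] T. Erdélyi, "Inequalities for exponential sums," *Sb. Math.*, vol. 208, no. 3, 2017.

[12] R. Zhang, "Optimal extrapolation bounds for sparse Fourier sums," arXiv:2607.10501, 2026.

[13] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[14] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[15] T. Kato, "Smooth operators and commutators," *Studia Math.*, vol. 31, 1968.

[16] G. Boole, "On the comparison of transcendents, with certain applications to the theory of definite integrals," *Phil. Trans. R. Soc. London*, vol. 147, 1857.

[17] E. Mukhin, V. Tarasov, and A. Varchenko, "The B. and M. Shapiro conjecture in real algebraic geometry and the Bethe ansatz," *Ann. of Math.*, vol. 170, 2009.

[18] E. Mukhin and A. Varchenko, "Quasi-polynomials and the Bethe ansatz," *Geom. Topol. Monogr.*, vol. 13, 2008.

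[19] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[20] E. Hille, G. Szegő, and J. D. Tamarkin, "On some generalizations of a theorem of A. Markoff," *Duke Math. J.*, vol. 3, 1937.
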